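# An Elementary Lower Bound for Multi-Armed Bandits with Cost Subsidy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the multi-armed bandit (MAB) problem with cost subsidy, in which an agent seeks the cheapest arm whose mean reward is at least a $1-\alpha$ fraction of the best. The main theorem of Sinha, Sankararaman, Kazerouni and Avadhanula (2021) says that every policy has worst-case regret $\Omega((1-\alpha)^2K^{1/3}T^{2/3})$. Their proof combines an information-theoretic argument with a Bernoulli factory reduction. We give a half-page proof that uses neither: its only tools are the AM–GM inequality and Bernoulli's inequality. It covers all values of $\alpha$ and all randomized policies at once, has the explicit constant $1/6$, and improves the dependence on $\alpha$.

## 1 Introduction

In the stochastic MAB problem, an agent repeatedly chooses among arms with unknown reward distributions. With $K$ arms and $T$ rounds, the best achievable worst-case regret is of order $\sqrt{KT}$ (see Lattimore and Szepesvári (2020)). In many applications the arms also have prices, and the agent will accept a slightly lower reward in return for a lower bill. Motivated by SMS routing and ad-audience selection, Sinha et al. (2021) modeled this situation as *MAB with cost subsidy* and proved that the worst-case regret grows to order $K^{1/3}T^{2/3}$.

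The cause is easy to describe. To be confident that a cheap arm is good enough, the agent has to check that no expensive arm is slightly better than it appears, and every such check has to be paid for. Our goal is a proof that is nearly as short as this description.

### 1.1 Problem Formulation

An instance $\phi$ has arms $0,1,\dots,K$. Arm $i$ has a known cost $c_i\in[0,1]$ and an unknown reward distribution on $[0,1]$ with mean $\mu_i$. In each round $t\in[T]$, a possibly randomized policy $\pi$ uses its past observations to select an arm $I_t$, and then sees a fresh reward $r_t$ from that arm. The horizon $T$ and the *subsidy factor* $\alpha\in[0,1]$ are known. Throughout, we write
$$\gamma=1-\alpha .$$

Let $m_*$ be an arm of largest mean. An arm $i$ is *feasible* if $\mu_i\ge\gamma\mu_{m_*}$, and $i_*$ denotes a cheapest feasible arm. The two regrets are
$$
\begin{aligned}
\mathsf{Quality\_Reg}_\pi(T,\alpha,\phi)&=\mathbf E\Big[\sum_{t=1}^T\max\{\gamma\mu_{m_*}-\mu_{I_t},0\}\Big],\\
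\mathsf{Cost\_Reg}_\pi(T,\alpha,\phi)&=\mathbf E\Big[\sum_{t=1}^T\max\{c_{I_t}-c_{i_*},0\}\Big].
\end{aligned}
$$
We call $h=(I_1,r_1,\dots,I_T,r_T)$ the *transcript*, and write $N_i=N_i(h)$ for the number of pulls of arm $i$ in it.

### 1.2 Related Work

**Bandits with Cost Subsidy.** The model, the theorem we reprove and the hard instances we use are due to Sinha et al. (2021). Juneja et al. (2025, 2026) obtain instance-dependent upper and lower bounds for the model. Their lower bounds are asymptotic and concern consistent policies. We know of no later proof of the worst-case bound.

**Paying for Information.** The rate $T^{2/3}$ is familiar from problems where informative actions are costly, such as bandits with paid observations (Seldin et al. (2014)) and weakly observable feedback graphs (Alon et al. (2015)). The same trade-off is at work here.

**Information-Theoretic Lower Bounds.** The plan of slightly improving a rarely sampled arm goes back to Auer et al. (2002), and we follow it. It is usually carried out with the Kullback–Leibler (KL) divergence. Garivier et al. (2019) give a particularly economical version, which we discuss in Section 2.

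**Likelihood Ratios and Affinity.** Mannor and Tsitsiklis (2004) work directly with a Bernoulli likelihood ratio and use the cancellation $(1+\epsilon)(1-\epsilon)=1-\epsilon^2$. They pair successes with failures inside one ratio, and control the unpaired outcomes with a maximal inequality. We apply the same cancellation across two opposite perturbations, so nothing is left unpaired. The geometric mean that results is the summand of the classical Hellinger affinity (see Tsybakov (2009), Chapter 2). We have not seen this pairing used for a bandit lower bound, although a step this elementary may well have appeared before.

### 1.3 Our Contributions

**Elementary Proof.** We prove Theorem 2 of Sinha et al. (2021) over its whole parameter range, from one inequality that holds separately for each transcript. The proof invokes no result from information theory or from the bandit literature.

**Dependence on the Subsidy Factor.** The proof replaces the factor $(1-\alpha)^2$ by $1-\alpha$ whenever $K\le T$, and by $(1-\alpha)^{2/3}$ whenever $K\le(1-\alpha)T$. For long horizons, the latter bound is tight up to a factor $O(\sqrt{\log T})$.

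### 1.4 Outline

Section 2 reviews what existing techniques require. Section 3 states the lower bound and explains the argument, which is given in full in Appendix A. Section 4 addresses tightness and is not needed for the lower bound.

## 2 Existing Proof Techniques

In this section, we describe the two arguments against which ours should be compared.

The proof of Sinha et al. (2021) has two stages. The first treats $\alpha=0$. It uses the KL argument of Auer et al. (2002) for deterministic policies, and then Yao's principle. The second turns a policy for general $\alpha$ into one for $\alpha=0$. It simulates rescaled rewards with the Bernoulli factory of Huber (2013) and accounts for the random number of pulls that the simulation consumes.

Standard tools already allow a shorter route, which we regard as the fairer benchmark. One can skip the reduction, apply inequality (6) of Garivier et al. (2019) to the fraction of pulls of the cheap arm, and finish with Pinsker's inequality. This also improves the dependence on $\alpha$. It still rests on the chain rule for KL divergence, the data-processing inequality, Pinsker's inequality and an estimate of the Bernoulli divergence.

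All three arguments start from the product formula for the probability of a transcript. Table 1 lists what each needs after that.

| Step | Sinha et al. (2021) | Direct KL argument | This paper |
|---|---|---|---|
| General $\alpha$ | Bernoulli factory | no extra step | no extra step |
| Randomized policies | Yao's principle | no extra step | no extra step |
| Adaptive sampling | KL chain rule | KL chain rule | no extra step |
| Comparing instances | Pinsker | data processing, Pinsker | $u+v\ge2\sqrt{uv}$ |
| Quadratic term | Bernoulli KL estimate | Bernoulli KL estimate | $(1-y)^n\ge1-ny$ |

*Table 1: Ingredients of the three arguments.*

## 3 Lower Bound

In this section, we show that no policy can keep both regrets small on all instances.

**Theorem 1.** *Let $0\le\alpha\le1$ and let $K,T\ge1$ be integers. For every possibly randomized policy $\pi$, there is an instance $\phi$ with $K+1$ Bernoulli arms and costs in $\{0,1\}$ such that*
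$$
\max\big\{\mathsf{Quality\_Reg}_\pi(T,\alpha,\phi),\ \mathsf{Cost\_Reg}_\pi(T,\alpha,\phi)\big\}\ \ge\ \frac16\min\big\{\gamma T,\ K^{1/3}(\gamma T)^{2/3}\big\}.
$$
*In particular, if $K\le T$, the sum of the two regrets is at least $\frac16(1-\alpha)K^{1/3}T^{2/3}$.*

Theorem 2 of Sinha et al. (2021) asserts that this sum is $\Omega((1-\alpha)^2K^{1/3}T^{2/3})$ for $0\le\alpha\le1$ and $1\le K\le T$. It follows because $1-\alpha\ge(1-\alpha)^2$.

### 3.1 Proof Overview

We use one free arm on the boundary of feasibility and $K$ expensive arms, one of which may be perturbed.

**Definition 1** (Instances $\Phi^{a,x}$). *For $a\in[K]$ and $x\in[-1,1]$, the instance $\Phi^{a,x}$ has Bernoulli arms with*
$$
c_j=\begin{cases}0&j=0,\\1&j\ne0,\end{cases}
\qquad\qquad
\mu_j=\begin{cases}\gamma/2&j=0,\\(1+x)/2&j=a,\\1/2&\text{otherwise.}\end{cases}
$$
*The instance with $x=0$ does not depend on $a$, and we denote it by $\Phi^0$.*

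For $0\le x<1$, these are the instances of Sinha et al. (2021) with their parameter $p$ set to $\gamma/2$. Our proof also uses the mirror image $x<0$.

**Lemma 1.** *Fix a policy, an arm $a\in[K]$ and $\epsilon\in[0,1]$. Let $P_0$, $P_+$ and $P_-$ be the laws of the transcript on $\Phi^0$, $\Phi^{a,\epsilon}$ and $\Phi^{a,-\epsilon}$. Then every transcript $h$ satisfies*
$$
P_+(h)+P_-(h)\ \ge\ 2P_0(h)\big(1-\epsilon^2N_a(h)\big).\tag{1}
$$

The lemma holds because opposite perturbations cancel to first order when their likelihoods are multiplied.

To see why it is enough, suppose that a policy has small cost regret on $\Phi^0$. Then nearly all the mass of $P_0$ lies on transcripts that mostly pull arm $0$ and seldom pull a suitably chosen arm $a$. By (1), $P_+$ and $P_-$ together give these transcripts mass close to $2$. Since $P_-$ can supply at most $1$, the law $P_+$ must supply nearly $1$. So the policy still mostly pulls arm $0$ on $\Phi^{a,\epsilon}$, where that arm is infeasible. Appendix A makes this precise by multiplying (1) by $N_0$ and summing.

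## 4 Tightness via Explore-Then-Commit

In this section, we check that little is lost by the elementary argument. We use the CS-ETC algorithm of Sinha et al. (2021), which has two phases.

1. **Pure exploration.** Pull each arm $\tau$ times, stopping early if the horizon is reached.
2. **UCB phase.** In round $t$, let $T_i(t)$ be the number of earlier pulls of arm $i$, let $\hat\mu_i(t)$ be their average reward, and let $\beta_i(t)=\sqrt{2\log T/T_i(t)}$. Set
$$U_i(t)=\min\{\hat\mu_i(t)+\beta_i(t),1\},\qquad L_i(t)=\max\{\hat\mu_i(t)-\beta_i(t),0\}.$$
Pull a cheapest arm among those with $U_i(t)\ge\gamma\max_jL_j(t)$.

Keeping track of $\gamma$ in their analysis gives the following bound (proof in Appendix B).

**Theorem 2.** *Let $\alpha<1$ and $2\le K+1\le T$. With $\tau=\lceil(\gamma T/(K+1))^{2/3}\rceil$, the sum of the quality and cost regrets of CS-ETC on any instance with $K+1$ arms is*
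$$O\Big(\big(K^{1/3}(\gamma T)^{2/3}+\sqrt{KT}\big)\sqrt{\log T}\Big).$$

When $T\ge K/\gamma^4$, the first term dominates, and Theorems 1 and 2 agree up to a factor $O(\sqrt{\log T})$.

## 5 Conclusion and Future Work

We have derived the $K^{1/3}T^{2/3}$ lower bound for MAB with cost subsidy by comparing a perturbed instance with its mirror image, one transcript at a time. Our results do not settle the logarithmic gap or the exact rate for $T<K/\gamma^4$. Since Lemma 1 makes no use of the definition of regret, it may also shorten lower bounds for other problems with costly exploration.

---

# Supplementary Material

## A Proof of Lower Bound

**Proof of Lemma 1.** On a Bernoulli instance, a transcript $h$ has probability
$$w(h)\prod_{t=1}^T\mu_{I_t}^{\,r_t}(1-\mu_{I_t})^{1-r_t},$$
with the convention $0^0=1$. Here $w(h)$ is the probability, over the policy's own randomness, that it chooses $I_1,\dots,I_T$ when fed the rewards in $h$. The three instances have the same costs, so they share the factor $w(h)$.

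Suppose arm $a$ has $s$ successes and $f$ failures in $h$, so that $s+f=N_a$. Then
$$P_\pm(h)=P_0(h)\,(1\pm\epsilon)^s(1\mp\epsilon)^f .$$
By AM–GM, then $0\le1-\epsilon^2\le1$, and then Bernoulli's inequality,
$$
P_+(h)+P_-(h)\ \ge\ 2P_0(h)(1-\epsilon^2)^{N_a/2}\ \ge\ 2P_0(h)(1-\epsilon^2)^{N_a}\ \ge\ 2P_0(h)(1-\epsilon^2N_a).\qquad\blacksquare
$$

**Proof of Theorem 1.** The claim is trivial if $\gamma=0$. Otherwise, set
$$\epsilon=\min\big\{1,\ (K/(\gamma T))^{1/3}\big\}.$$
We write $\mathbf E_0$ and $\mathbf E_\pm$ for expectations under $P_0$ and $P_\pm$.

On $\Phi^0$ the free arm is feasible, so the cost regret there is
$$C=\sum_{j=1}^K\mathbf E_0[N_j]=T-\mathbf E_0[N_0].$$
Choose $a\in[K]$ with $\mathbf E_0[N_a]\le C/K$. Multiply (1) by $N_0(h)$ and sum over the finitely many transcripts. Since $0\le N_0\le T$,
$$
\mathbf E_+[N_0]+T\ \ge\ \mathbf E_+[N_0]+\mathbf E_-[N_0]\ \ge\ 2\mathbf E_0[N_0]-2\epsilon^2\,\mathbf E_0[N_0N_a]\ \ge\ 2(T-C)-\frac{2\epsilon^2TC}{K}.
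$$

On $\Phi^{a,\epsilon}$, each pull of arm $0$ incurs quality regret $\gamma(1+\epsilon)/2-\gamma/2=\gamma\epsilon/2$. The quality regret $Q$ on this instance therefore satisfies
$$
Q\ \ge\ \frac{\gamma\epsilon}{2}\,\mathbf E_+[N_0]\ \ge\ \frac{\gamma\epsilon T}{2}-\Big(\gamma\epsilon+\frac{\gamma\epsilon^3T}{K}\Big)C\ \ge\ \frac{\gamma\epsilon T}{2}-2C,
$$
because $\gamma\epsilon\le1$ and $\gamma\epsilon^3T\le K$. Hence
$$\max\{Q,C\}\ \ge\ \frac{Q+2C}{3}\ \ge\ \frac{\gamma\epsilon T}{6}\ =\ \frac16\min\big\{\gamma T,\ K^{1/3}(\gamma T)^{2/3}\big\},$$
so one of $\Phi^0$ and $\Phi^{a,\epsilon}$ is the required instance. If $K\le T$, both terms of the minimum are at least $\gamma K^{1/3}T^{2/3}$, which gives the last assertion. $\blacksquare$

## B Performance of CS-ETC

**Proof of Theorem 2.** We follow the clean-event argument of Sinha et al. (2021). Let $n=K+1$, and draw $T$ rewards for each arm in advance. By Hoeffding's inequality, the average of the first $s$ rewards of an arm differs from its mean by more than $\sqrt{2\log T/s}$ with probability at most $2T^{-4}$. There are $nT\le T^2$ choices of arm and $s$. So, outside an event of probability at most $2T^{-2}$, we have $|\hat\mu_i(t)-\mu_i|\le\beta_i(t)$ for all arms throughout the UCB phase.

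The two regrets of a single round sum to at most $2$. The exceptional event therefore contributes at most $4/T\le2$, and the exploration phase contributes at most $2n\tau$.

Now consider a round $t$ of the UCB phase, outside the exceptional event. We have
$$U_{i_*}(t)\ge\mu_{i_*}\ge\gamma\mu_{m_*}\ge\gamma\max_jL_j(t).$$
Thus $i_*$ is a candidate, and the round has no cost regret. For the quality regret,
$$\mu_{I_t}+2\beta_{I_t}(t)\ \ge\ U_{I_t}(t)\ \ge\ \gamma L_{m_*}(t)\ \ge\ \gamma\mu_{m_*}-2\gamma\sqrt{2\log T/\tau}.$$
Summing over the UCB phase and using Cauchy–Schwarz,
$$\sum_t\beta_{I_t}(t)\ \le\ \sqrt{2\log T}\,\sum_{i=0}^K\sum_{s=1}^{N_i}s^{-1/2}\ \le\ 2\sqrt{2\log T}\,\sum_{i=0}^K\sqrt{N_i}\ \le\ 2\sqrt{2nT\log T}.$$
The sum of the two regrets is therefore at most
$$2n\tau+2\gamma T\sqrt{2\log T/\tau}+4\sqrt{2nT\log T}+2.$$
Our choice of $\tau$ gives $n\tau\le n^{1/3}(\gamma T)^{2/3}+n$ and $\gamma T/\sqrt\tau\le n^{1/3}(\gamma T)^{2/3}$. Since $n\le\sqrt{nT}$ and $n\le2K$, the bound follows. $\blacksquare$
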